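# CLUSTER ANALYSIS FOR COGNITIVE DIAGNOSIS: A SHORT PROOF AND A CORRECTED GROWTH CONDITION

Claude

*Autonomous unpublished manuscript*

Hierarchical clustering of sum-scores can recover the attribute classes of $N$ subjects from $J$ binary items. Chiu, Douglas, and Li (2009) stated a consistency theorem for this method under the condition $Ne^{-J}\to0$. We show that this condition is insufficient, and give a short, self-contained proof of a corrected theorem. The assumptions are a fixed number $K$ of attributes, independently sampled subjects, positive class probabilities, conditionally independent responses, and class means of the scaled sum-scores that stay more than $\delta$ apart. Single and complete linkage are then exact with probability tending to 1 if $N\to\infty$ and $Ne^{-J\delta^2/(8K)}\to0$. An almost sure version is also proved. The proof bounds the indicator of failure by one random variable and takes its expectation. Consistency holds for all such models precisely when $N\to\infty$ and $\log N=o(J)$.

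Key words: cluster analysis, cognitive diagnosis, consistency, latent class analysis.

## 1. Introduction

Cognitive diagnosis sorts subjects according to the skills they have mastered. This is usually done by fitting a restricted latent class model. Chiu, Douglas, and Li (2009) proposed instead to compute one sum-score for each skill and to apply hierarchical agglomerative cluster analysis (HACA) to the resulting vectors. Their main result, Theorem 1, assumes that the class means of these vectors are well separated. It asserts that HACA recovers the classes with probability tending to 1 when $Ne^{-J}\to0$, and fails only finitely often, almost surely, when $Ne^{-J}$ is summable.

That statement cannot be proved as printed, because it is false. Section 5 gives an example with $N=2^J$ that meets all of its hypotheses and in which every clustering method fails. The gap in the original proof lies between its displays (23) and (24), where a bound $N<e^{J\varepsilon^2/(2K^2)}$ with $\varepsilon<\delta/4$ is imposed. This bound does not follow from $Ne^{-J}\to0$. There is also a smaller omission: a solution with $2^K$ clusters can match the classes only if every class appears in the sample.

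The aim of this note is to prove the theorem, with these two points corrected, as simply as possible. The result covers both conclusions, both linkages, and every growth rate that the original argument supports. We keep the original plan of showing that small errors force correct merges, and carry it out with a single random variable $Z$. Clustering succeeds whenever $Z<1$, and the mean of $Z$ is small. No concentration theorem or clustering theorem is quoted.

Section 2 states the model, and Section 3 describes the clustering method and related work. Section 4 contains the whole proof. Section 5 gives the counterexample and determines which growth rates work for all models. Section 6 compares the proof with earlier ones.

## 2. Latent Class Models with Separated Means

Fix the number $K$ of attributes, and number the attribute patterns $m=1,\ldots,2^K$. For each test length $J$ there is a binary $J\times K$ matrix $\boldsymbol Q$ with rows $\boldsymbol q_j$, and a sample of $N=N_J$ subjects. Subject $i$ belongs to class $m(i)$. The classes are drawn independently from a fixed distribution whose smallest probability is $\zeta>0$. Given the classes, the binary responses $Y_{ij}$ are independent, with success probabilities $\pi_{j,m(i)}$. Data for different values of $J$ may depend on one another in any way.

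The scaled sum-scores and their class means are

$$
\boldsymbol V_i=\frac1J\sum_{j=1}^JY_{ij}\boldsymbol q_j,\qquad
\boldsymbol\mu_m=\frac1J\sum_{j=1}^J\pi_{jm}\boldsymbol q_j .
$$

As in the original theorem, we assume that for some $\delta>0$ not depending on $J$,

$$
\|\boldsymbol\mu_m-\boldsymbol\mu_{m'}\|>\delta\qquad\text{whenever }m\ne m', \tag{1}
$$

where $\|\cdot\|$ is the Euclidean norm.

The original theorem also takes $\boldsymbol Q$ to be complete, meaning that each attribute is measured alone by some item. This helps in verifying (1), but is not needed once (1) is assumed. Chiu et al. (2009) studied the separation of the means for the DINA model (Junker & Sijtsma, 2001). Chiu and Köhn (2015a, 2015b, 2016) extended the theory to further models, in some cases by modifying the statistic.

## 3. Hierarchical Cluster Analysis of Sum-Scores

HACA starts from $N$ singletons and repeatedly merges two clusters whose linkage distance is smallest. Ties may be broken arbitrarily. For clusters $C$ and $C'$, single, complete, and average linkage use respectively the minimum, maximum, and mean of the distances $\|\boldsymbol V_i-\boldsymbol V_{i'}\|$ with $i\in C$ and $i'\in C'$. We use only the fact that the linkage distance lies between this minimum and this maximum.

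It is classical that these methods recover a partition whose within-group distances are all smaller than its between-group distances (Fisher & Van Ness, 1971). Little, Xie, and Sun (2019) use a condition of this kind for sub-Gaussian mixtures. Ghoshdastidar, Perrot, and von Luxburg (2018) and Even, Giraud, and Verzelen (2024) obtain exact recovery by controlling the noise in each pair of objects. Lemma 1 below includes the classical merging argument, and it too works with pairs.

## 4. Asymptotic Theory for Exact Classification

We first separate the success of the algorithm from the question of whether every class was sampled.

**Definition 1.** Let $L$ be the number of classes represented in the sample. A cluster is *pure* if its members belong to one class. A solution is *exact* if its clusters are the $L$ represented classes. If $N<2^K$, the $2^K$-cluster solution is counted as inexact.

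Put $\boldsymbol X_i=\boldsymbol V_i-\boldsymbol\mu_{m(i)}$ and $t=\delta/\sqrt K$, and define

$$
Z=\sum_{i\ne i'}\sum_{k=1}^K\exp\Big\{tJ\Big(X_{ik}-X_{i'k}-\frac t2\Big)\Big\}, \tag{2}
$$

where the first sum runs over ordered pairs. The first lemma is deterministic.

**Lemma 1.** *Assume* (1). *If $Z<1$, the $L$-cluster HACA solution with single, complete, or average linkage is exact.*

*Proof:* Every term of (2) is less than 1, and each pair occurs in both orders. Hence $|X_{ik}-X_{i'k}|<t/2$ for all $k$. So $\boldsymbol V_i-\boldsymbol V_{i'}$ differs by less than $\sqrt K\,t/2=\delta/2$ from $\boldsymbol\mu_{m(i)}-\boldsymbol\mu_{m(i')}$, which is either zero or longer than $\delta$. Therefore

$$
\|\boldsymbol V_i-\boldsymbol V_{i'}\|<\delta/2\iff m(i)=m(i'). \tag{3}
$$

The initial singletons are pure. While more than $L$ pure clusters remain, two of them lie in the same class, so the smallest linkage distance is below $\delta/2$. The two clusters merged next thus contain a pair closer than $\delta/2$, and their union is pure by (3). We arrive at $L$ pure clusters covering $L$ classes, and these must be the classes. □

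The second lemma is the only estimate required. Its first step is the Bernoulli case of a lemma of Hoeffding (1963), which we prove in full.

**Lemma 2.** *Under the model of Section 2, $E[Z]\le KN^2e^{-J\delta^2/(4K)}$.*

*Proof:* For a Bernoulli variable $Y$ with mean $p$, let

$$
f(u)=\log E\big[e^{u(Y-p)}\big]=\log(1-p+pe^u)-pu .
$$

Then $f(0)=f'(0)=0$ and $f''(u)=r(1-r)\le1/4$, where $r=pe^u/(1-p+pe^u)$. Hence $f(u)\le u^2/8$ for all real $u$.

Given the classes, $J(X_{ik}-X_{i'k})$ is a sum of at most $2J$ independent variables of the form $\pm(Y-p)$. Each of the fewer than $KN^2$ terms of (2) therefore has expectation at most

$$
\exp\big(2J\cdot t^2/8-Jt^2/2\big)=e^{-J\delta^2/(4K)}. \qquad\square
$$

Both conclusions of the theorem now follow by taking expectations.

**Theorem 1.** *Assume the model of Section 2, including* (1), *and put $c=\delta^2/(8K)$. Apply HACA to $\boldsymbol V_1,\ldots,\boldsymbol V_N$ with single, complete, or average linkage. Then*

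$$
P[\text{the }2^K\text{-cluster solution is inexact}]\le K\big(Ne^{-cJ}\big)^2+2^K(1-\zeta)^N . \tag{4}
$$

(a) *If $N\to\infty$ and $Ne^{-cJ}\to0$ as $J\to\infty$, the $2^K$-cluster solution is exact with probability tending to 1.*

(b) *If $\sum_J(Ne^{-cJ})^2<\infty$, and in particular if $Ne^{-cJ}$ is summable, then almost surely the $L$-cluster solution is inexact for only finitely many $J$. The same is true of the $2^K$-cluster solution under either of two further conditions:*

- *$\sum_J(1-\zeta)^N<\infty$;*
- *$N\to\infty$, and for each $J$ the classes are the first $N$ terms of one i.i.d. sequence.*

*Proof:* By Lemma 1,

$$
I[\text{the }L\text{-cluster solution is inexact}]\le Z, \tag{5}
$$

and $E[Z]\le K(Ne^{-cJ})^2$ by Lemma 2. We have $L=2^K$ unless some class is absent, which has probability at most $2^K(1-\zeta)^N$. This proves (4) and (a).

For (b), sum (5) over $J$. The number of inexact $L$-cluster solutions has finite expectation, so it is almost surely finite. Under the first further condition, the same summation shows that $L<2^K$ only finitely often. Under the second this also holds, since almost surely every class appears somewhere in the sequence. □

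Theorem 1 contains what the original argument establishes. The sharpest line of display (21) in Chiu et al. (2009), summed over subjects, gives the bound $2KNe^{-2J\varepsilon^2/K^2}$ with $\varepsilon<\delta/4$. This supports an exponent of at most $\delta^2/(8K^2)$, and our $c$ is $K$ times that value.

The original bound does not use independence between the responses of different subjects, and ours can dispense with it as well. Replace $Z$ by $\sum_{i,k}\sum_{\pm}\exp\{tJ(\pm X_{ik}-t/4)\}$. If this is below 1, then again $|X_{ik}-X_{i'k}|<t/2$, so the proof of Lemma 1 applies. The calculation of Lemma 2 bounds its mean by $2KNe^{-cJ}$. The theorem then holds with this quantity as the first term of (4), and with $Ne^{-cJ}$ summable in (b).

## 5. Limits on the Growth of the Sample

This section is not part of the proof of Theorem 1. It shows that the growth condition had to be changed.

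Take $K=1$, let $\boldsymbol Q$ be a column of ones, and give each of the two classes probability $1/2$. Use the DINA model with all slipping and guessing parameters equal to $g\in(0,1/2)$. Thus one class answers each item correctly with probability $g$, and the other with probability $1-g$. The matrix $\boldsymbol Q$ is complete, and (1) holds for any $\delta<1-2g$.

The next bound comes from the standard comparison with a two-point Bayes test. Lyu and Gu (2025) give general lower bounds of this type for latent class models.

**Theorem 2.** *In this model, put $\rho=2\sqrt{g(1-g)}$. Any rule that divides the subjects into two clusters on the basis of their responses is exact with probability at most*

$$
2\exp\Big\{-\frac{gN\rho^J}{2(J+1)}\Big\}.
$$

*Proof:* By conditioning on any auxiliary randomization, we may take the rule to be deterministic. Let $P_1$ and $P_2$ be the distributions of a response vector in the two classes, and put $\beta=\frac12\sum_{\boldsymbol y}\min_mP_m(\boldsymbol y)$. A rule that assigns labels $a_i=a_i(\boldsymbol y_1,\ldots,\boldsymbol y_N)$ gets all of them right with probability

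$$
\sum_{\boldsymbol y_1,\ldots,\boldsymbol y_N}\prod_{i=1}^N\tfrac12P_{a_i}(\boldsymbol y_i)
\le\Big(\tfrac12\sum_{\boldsymbol y}\max_mP_m(\boldsymbol y)\Big)^N=(1-\beta)^N .
$$

Two clusters can be labeled in two ways, so the probability of an exact solution is at most $2e^{-N\beta}$.

At least $2^J/(J+1)$ response vectors contain exactly $\lfloor J/2\rfloor$ ones. Each has probability at least $g\{g(1-g)\}^{J/2}$ in both classes. Hence $\beta\ge g\rho^J/\{2(J+1)\}$. □

Now let $g=0.1$ and $N=2^J$. Then $Ne^{-J}$ is summable, so every hypothesis of the printed theorem holds. However, $\rho=0.6$ and $N\rho^J=1.2^J$, so the probability of an exact solution tends to 0. Both printed conclusions fail.

The two theorems together identify the weakest growth condition that can be stated without reference to the model.

**Corollary 1.** *Fix a sequence $N=N_J$ and one of the three linkages. The $2^K$-cluster HACA solution is exact with probability tending to 1 under every model of Section 2 if and only if $N\to\infty$ and $\log N=o(J)$.*

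*Proof:* These conditions give $Ne^{-cJ}\to0$ for every $c>0$, so they suffice by Theorem 1.

For necessity, use the model of this section. If $N\le B$ along a subsequence, then along it all subjects share a class with probability at least $2^{1-B}$, and in that case the two-cluster solution is inexact. If $\log N\ge\gamma J$ along a subsequence, with $\gamma>0$, choose $g$ so near $1/2$ that $\rho e^\gamma>1$ and apply Theorem 2. □

Subexponential growth conditions are familiar from the consistency theory of related nonparametric classifiers (Wang & Douglas, 2015; Ma, de la Torre, & Xu, 2020).

## 6. Discussion

The proof of Theorem 1 consists of the pointwise inequality (5) and its expectation. The original proof introduces a free radius $\varepsilon$, estimates within-class and between-class distances separately, and passes through the $\ell_1$ norm. It then takes union bounds over attributes and over subjects, invokes Hoeffding's inequality, and imposes an auxiliary bound on $N$.

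Here there is no radius to choose. Working with ordered pairs handles both kinds of distance and both tails at once, and the sum in (2) does the work of the union bounds. The pairwise arguments cited in Section 3 rely on tail inequalities for Gaussian noise, whereas the only analytic input here is $r(1-r)\le1/4$.

The individual devices are not new. The merging argument is classical, exponential moments are due to Chernoff (1952) and Hoeffding (1963), and bounding a failure indicator by a sum of exponentials is the idea behind the pessimistic estimators of Raghavan (1988). What we add is their arrangement into a short complete proof, the better dependence on $K$, and the correction of the statement.

We do not claim that $c$ is optimal for a given model. In the example of Section 5 with $N=\lceil e^{\gamma J}\rceil$, Theorem 1 gives consistency for $0<\gamma<(1-2g)^2/8$, and Theorem 2 rules it out for $\gamma>-\frac12\log\{1-(1-2g)^2\}$. The ratio of these thresholds tends to 4 as $g\to1/2$. The exact threshold for each linkage is not determined here.

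## References

Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, *23*, 493–507.

Chiu, C.-Y., Douglas, J.A., & Li, X. (2009). Cluster analysis for cognitive diagnosis: Theory and applications. *Psychometrika*, *74*, 633–665.

Chiu, C.-Y., & Köhn, H.-F. (2015a). Consistency of cluster analysis for cognitive diagnosis: The DINO model and the DINA model revisited. *Applied Psychological Measurement*, *39*, 465–479.

Chiu, C.-Y., & Köhn, H.-F. (2015b). A general proof of consistency of heuristic classification for cognitive diagnosis models. *British Journal of Mathematical and Statistical Psychology*, *68*, 387–409.

Chiu, C.-Y., & Köhn, H.-F. (2016). Consistency of cluster analysis for cognitive diagnosis: The reduced reparameterized unified model and the general diagnostic model. *Psychometrika*, *81*, 585–610.

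Even, B., Giraud, C., & Verzelen, N. (2024). *Computation-information gap in high-dimensional clustering*. arXiv:2402.18378.

Fisher, L., & Van Ness, J.W. (1971). Admissible clustering procedures. *Biometrika*, *58*, 91–104.

Ghoshdastidar, D., Perrot, M., & von Luxburg, U. (2018). *Foundations of comparison-based hierarchical clustering*. arXiv:1811.00928.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, *58*, 13–30.

Junker, B.W., & Sijtsma, K. (2001). Cognitive assessment models with few assumptions, and connections with nonparametric item response theory. *Applied Psychological Measurement*, *25*, 258–272.

Little, A., Xie, Y., & Sun, Q. (2019). *Exact cluster recovery via classical multidimensional scaling*. arXiv:1812.11954.

Lyu, Z., & Gu, Y. (2025). *Spectral clustering with likelihood refinement for high-dimensional latent class recovery*. arXiv:2506.07167.

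Ma, C., de la Torre, J., & Xu, G. (2020). *Bridging parametric and nonparametric methods in cognitive diagnosis*. arXiv:2006.15409.

Raghavan, P. (1988). Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *Journal of Computer and System Sciences*, *37*, 130–143.

Wang, S., & Douglas, J. (2015). Consistency of nonparametric classification in cognitive diagnosis. *Psychometrika*, *80*, 85–100.
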